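# Submodular Maximization under an Exactly Satisfied Gross-Substitutes Cover

Claude

*Autonomous unpublished manuscript*

**Abstract**

In *submodular maximization under submodular cover* (SMSC), one maximizes a monotone submodular function $f$ over the size-$k$ sets on which a second function $g$ reaches a $\beta$ fraction of its optimum. The algorithm of Ohsaka and Matsuoka may violate the constraint on $g$, and for general $g$ this is unavoidable. However, the covers in their experiments have the gross substitutes property. We show that every such cover can be satisfied exactly at no cost in the approximation factor. For every $\beta$, a randomized polynomial-time algorithm returns a feasible $(1-1/\mathrm e)$-approximation. If $f$ has curvature at most a constant $\kappa>0$, the factor improves to $1-\kappa/\mathrm e$. Both factors are optimal even without the cover. If $f$ is also gross substitutes, we find a feasible set that is one exchange away from the optimal value. This yields a polynomial-time approximation scheme, and no fully polynomial scheme exists.

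## 1 INTRODUCTION

**Background.** Ohsaka and Matsuoka [2021] introduced SMSC to model selection tasks with two goals. A size-$k$ set $S$ is feasible if $g(S)\ge\beta\,\mathrm{OPT}_g$, where $\mathrm{OPT}_g$ is the largest value of $g$ on a size-$k$ set. They call $S$ a *$[\sigma,\rho]$-approximation* if $f(S)$ is at least $\sigma$ times the best feasible value and $g(S)\ge\rho\beta\,\mathrm{OPT}_g$. They obtain a $[0.16,0.16]$-approximation in polynomial time.

A factor $\rho<1$ can make the constraint meaningless. Suppose that $g$ measures similarity to a solution already in use. Then $(1-\beta)\,\mathrm{OPT}_g$ is a budget for change, and when $\beta$ is close to $1$, even $\rho=0.99$ allows this budget to be exceeded many times over. This leads to the following question.

> *Can the cover constraint be satisfied exactly for the covers to which SMSC is applied? If so, how much does this cost in the approximation factor for $f$?*

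Both covers in the experiments of Ohsaka and Matsuoka are *gross substitutes* (GS), so their restrictions to size-$k$ sets are *valuated matroids* (Section 3). We answer the question for every constraint of the form $\omega(S)\ge\tau$ with $\omega$ a valuated matroid. Examples include the following.

- **Sensor relocation:** $\omega(S)$ is the maximum weight of a matching between $S$ and the current sensor locations. This is the cover in their sensor experiment, where the polynomial-time algorithm returned infeasible sets for $\beta>0.8$. A bound on the total cost of moving the sensors is also of this form, even with non-metric costs and forbidden moves.
- **Sponsored recommendation:** $\omega(S)$ is the largest revenue obtainable by assigning the items of $S$ to advertisers with limited capacities. Their movie experiment uses the special case $|S\cap T|$.
- **Network design:** $\omega(S)$ is minus the cost of a spanning tree $S$, so the feasible sets are the spanning trees within a budget.

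The feasible sets need not be the bases of a matroid. Take $k=2$ and $\omega(S)=\sum_{i\in S}i$ on $\{1,2,3,4\}$, with $\tau=5$. Then $\{1,4\}$ and $\{2,3\}$ are feasible, but $\{1,2\}$ and $\{1,3\}$ are not.

**Our Contributions.** We determine the approximability of SMSC with a GS cover and $\rho=1$. The threshold $\beta\in[0,1]$ is part of the input.

| Objective $f$ | Guarantee | Limit for polynomially many queries |
|---|---|---|
| monotone submodular | $[1-1/\mathrm e,\,1]$ (Theorem 11) | no larger constant |
| curvature at most a constant $\kappa>0$ | $[1-\kappa/\mathrm e,\,1]$ (Theorem 11) | no larger constant |
| gross substitutes | $[1-\epsilon,\,1]$ (Corollary 13) | no fully polynomial scheme (Observation 14) |

The main algorithm is a local search over mixtures of two sets that differ by one exchange. It scores a mixture by the *Lovász extension* of a submodular potential. Because this extension is convex, a more complicated mixture can be reduced to two adjacent sets without loss in the potential or in the cover. Because only two coordinates are fractional, the local-optimality argument loses only the value of a constant number of elements. Guessing nine elements of an optimal solution pays for that loss.

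**Organization.** Section 2 discusses earlier work, and Section 3 gives definitions and tools. Section 4 treats monotone submodular objectives, and Section 5 treats GS objectives. Section 6 lists open questions.

## 2 RELATED WORK

### 2.1 SUBMODULAR MAXIMIZATION WITH SIDE CONSTRAINTS

Under a size constraint, polynomially many value queries cannot beat $1-1/\mathrm e$ [Nemhauser and Wolsey, 1978]. This factor is attained over any matroid by continuous greedy [Călinescu et al., 2011] and by non-oblivious local search [Filmus and Ward, 2014]. For curvature $\kappa$, Sviridenko, Vondrák, and Ward [2017] obtained $1-\kappa/\mathrm e-\epsilon$ and proved that $1-\kappa/\mathrm e$ cannot be improved under a size constraint.

Chekuri, Vondrák, and Zenklusen [2010] showed how to meet a constant number of submodular targets within a factor $1-1/\mathrm e-\epsilon$ each. They also obtained this factor for the independent sets of a matroid under a constant number of knapsack constraints, where the feasible family is closed under deletion. Mizrachi et al. [2019] added linear covering constraints. Their algorithm achieves $1-1/\mathrm e-\epsilon$ in time $n^{\mathrm{poly}(1/\epsilon)}$ and satisfies the covers up to a factor $1-\epsilon$. A recent preprint [arXiv:2612.42921, Theorem 7.1] achieves $1-1/\mathrm e-\epsilon$ without violation for size-$k$ sets in a matchoid with one linear budget, in time exponential in $k$.

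The closest work on nonlinear covers is that of Soma and Yoshida [2018]. They maximize the *sum* of a monotone submodular function and a GS function, using a rounding that preserves both terms in expectation. A guarantee in expectation does not provide a single set that is good for both functions.

### 2.2 LAGRANGIAN METHODS FOR BUDGETED OPTIMIZATION

Ravi and Goemans [1996] approximated constrained spanning trees by walking between Lagrangian optima until the budget is crossed. Berger et al. [2011] developed a patching method for budgeted matroid intersection. Shioura [2015] gave approximation schemes for a GS objective under linear budgets. Doron-Arad, Shachnai, and Shmerler [2026] treat linear objectives over independent sets or bases with one linear constraint.

The present results relate to this work as follows.

- Our constraint is nonlinear, is not closed under deletion, and is satisfied exactly. We know of no earlier polynomial-time $[1-1/\mathrm e-\epsilon,1]$-approximation even for the matching cover.
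- The potential in Section 4 is that of Filmus and Ward [2014], with the modular part separated as in Sviridenko et al. [2017]. Lemma 5 adapts the Ravi–Goemans argument, and Lemma 10 is standard partial enumeration [Sviridenko, 2004]. Section 5 builds on the patching idea of Berger et al. [2011]. The new step in Section 4 is the local search over two-set mixtures under the Lovász extension.

## 3 PRELIMINARIES

**Notations.** Let $V$ be a ground set of size $n$. We write $S+a$ and $S-a$ for insertion and deletion, and $f(a\mid S)\triangleq f(S+a)-f(S)$. A *swap* replaces $S$ by $S-a+b$ with $a\in S$ and $b\notin S$. For $d\in\mathbb R^V$, let $d(S)\triangleq\sum_{a\in S}d_a$.

A monotone submodular $f$ has *curvature at most $\kappa$* if $f(a\mid V-a)\ge(1-\kappa)f(a\mid\emptyset)$ for all $a$. This always holds for $\kappa=1$.

Functions are given by value oracles and have rational values of polynomial bit length. "With high probability" means that the failure probability can be made $2^{-N}$ at the cost of a factor polynomial in $N$.

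**Problem 1** (SMSC; Ohsaka and Matsuoka, 2021). *The input consists of monotone submodular functions $f,g:2^V\to\mathbb R_{\ge0}$, a size $k\ge1$, and $\beta\in[0,1]$. Maximize $f(S)$ subject to $|S|=k$ and $g(S)\ge\beta\,\mathrm{OPT}_g$.*

**Valuated Matroids.** Let $\omega$ map the size-$k$ subsets of $V$ to $\mathbb R\cup\{-\infty\}$. Call the sets of finite value *bases*, and assume that one exists. Then $\omega$ is a *valuated matroid* if, for all bases $X,Y$ and all $a\in X\setminus Y$, some $b\in Y\setminus X$ satisfies

$$\omega(X)+\omega(Y)\le\omega(X-a+b)+\omega(Y+a-b).\tag{1}$$

GS functions coincide with M$^\natural$-concave set functions [Fujishige and Yang, 2003]. They are submodular, and their restrictions to size-$k$ sets are valuated matroids. They include matroid rank functions and maximum-weight matching functions, and they are closed under adding modular functions [Murota, 2003].

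**Fact 2.** *Let $\omega$ be a valuated matroid.*

*(a) It remains one after positive scaling, after adding a constant or a modular function, and after restricting to the bases $Z$ with $E\subseteq Z\subseteq W$, provided that such a base exists.*

*(b) Its maximizers are the bases of a matroid. In particular, any two are joined by a sequence of swaps through maximizers.*

*(c) A maximizer can be found in polynomial time* [Dress and Wenzel, 1990].

*(d) For bases $X,Y$, there is a bijection $\pi:X\setminus Y\to Y\setminus X$ with*
$$\sum_{a\in X\setminus Y}\bigl(\omega(X-a+\pi(a))-\omega(X)\bigr)\ge\omega(Y)-\omega(X).$$
*In particular, every $X-a+\pi(a)$ is a base* [Murota, 1996, the upper-bound lemma].

*(e) Let $\omega_1,\omega_2$ be valuated matroids with a common base. In polynomial time, one can find a maximizer of $\omega_1+\omega_2$ and a vector $z\in\mathbb R^V$ such that* $\operatorname{argmax}(\omega_1+\omega_2)=\operatorname{argmax}(\omega_1-z)\cap\operatorname{argmax}(\omega_2+z)$ [Murota, 1996].

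Parts (a) and (b) follow directly from Eq. (1). If $\omega$ takes the value $-\infty$, we also assume an independence oracle for the matroid formed by its bases.

**Problem 3.** *The input consists of a monotone submodular $f:2^V\to\mathbb R_{\ge0}$, a valuated matroid $\omega$, and a threshold $\tau\le\max\omega$. Call a base $S$ feasible if $\omega(S)\ge\tau$. Maximize $f$ over the feasible bases.*

We write $S^*$ for an optimal solution. SMSC with a GS cover is the case $\omega=g$ and $\tau=\beta\,\mathrm{OPT}_g$. This threshold is computable by Fact 2(c).

**Lovász Extension.** For a submodular $\Phi$ with $\Phi(\emptyset)=0$ and for $x\in[0,1]^V$, let
$$\hat\Phi(x)\triangleq\int_0^1\Phi(\{a:x_a\ge t\})\,dt.$$
The *greedy vector* of an ordering $a_1,\dots,a_n$ of $V$ is given by $d_{a_i}\triangleq\Phi(a_i\mid\{a_1,\dots,a_{i-1}\})$. It satisfies $\langle d,x\rangle\le\hat\Phi(x)$ for all $x\in[0,1]^V$, with equality if $x$ is nonincreasing along the ordering [Lovász, 1983].

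**Why Structure Is Needed.** A standard hiding argument shows that it is not enough to know a maximizer of $g$, even if $g$ is almost modular.

**Observation 4.** *Fix $\sigma,\kappa>0$. A $[\sigma,1]$-approximation for SMSC requires exponentially many queries, even if $f$ is modular, $g$ has curvature at most $\kappa$, and a size-$k$ maximizer of $g$ is given.*

*Proof.* Let $n=2k$ and $\beta=1$. Fix a size-$k$ set $T$, and choose another size-$k$ set $R$ uniformly at random. Let $f(S)=|S\setminus T|$ and
$$g(S)=N|S|-|S|^2+\mathbf 1[S\in\{T,R\}].$$
The second differences of $g$ are at most $-1$, and its marginals lie in $[N-2n,N]$. For large $N$, it is therefore monotone and submodular with curvature at most $\kappa$. The only feasible sets are $T$ and $R$, and $f(T)=0$. The algorithm must therefore find $R$, and a query at any other set only rules out that set. □

## 4 PROPOSED ALGORITHM

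We first solve Problem 3 with an additive error of three elements (Theorem 9), and then remove the error (Theorem 11). In Sections 4.1 and 4.2, we assume that $f(\emptyset)=0$ and that $f(\{a\})\le1$ for all $a$.

### 4.1 MIXTURES OF TWO ADJACENT BASES

We rewrite the constraint as a unit budget. Let $\omega^*\triangleq\max\omega$. If $\tau<\omega^*$, define the *cost*
$$c(Z)\triangleq\frac{\omega^*-\omega(Z)}{\omega^*-\tau}.$$
If $\tau=\omega^*$, let $c=0$ on the maximizers of $\omega$ and $c=+\infty$ elsewhere. In both cases $-c$ is a valuated matroid, $\min c=0$, and $Z$ is feasible exactly when $c(Z)\le1$. In Sections 4.1 and 4.2, a base means a set of finite cost.

A *state* is a triple $s=(X,Y,\theta)$, where $X,Y$ are bases with $|X\setminus Y|\le1$ and $\theta\in[1/2,1]$. Its position and cost are
$$x_s\triangleq\theta\mathbf 1_X+(1-\theta)\mathbf 1_Y,\qquad y_s\triangleq\theta c(X)+(1-\theta)c(Y).$$

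**Lemma 5.** *Let $Z$ be a random base with $E\subseteq Z\subseteq W$, and let $d\in\mathbb R^V$. There is a state $s$, both of whose bases lie between $E$ and $W$, such that $\langle d,x_s\rangle\ge\mathbb E[d(Z)]$ and $y_s\le\mathbb E[c(Z)]$.*

*Proof.* Map each base $B$ between $E$ and $W$ to the point $(d(B),-c(B))$, and let $Q\subset\mathbb R^2$ be the convex hull of these points. The point $(\mathbb E[d(Z)],-\mathbb E[c(Z)])$ lies in $Q$, so it is dominated by a Pareto-optimal point $\xi$ of $Q$. Since $Q$ is a polygon, $\xi$ lies on the face that maximizes the direction $(1,\lambda)$ for some $\lambda>0$.

This face is a segment or a point. Its endpoints are images of maximizers of $d-\lambda c$ among the bases between $E$ and $W$. By Fact 2(a,b), these maximizers are joined by swaps through other maximizers. The segments between the images of consecutive bases cover the face, so one of them contains $\xi$. Its two bases, ordered so that $\theta\ge1/2$, give the state. If the face is a point, take $X=Y$. □

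We now define the potential. Let $w_a\triangleq f(a\mid V-a)$ and $h(S)\triangleq f(S)-w(S)$. Then $h$ is monotone and submodular with $h(\emptyset)=0$. Let $S(t)$ contain each element of $S$ independently with probability $t$, and put $H_S(t)\triangleq\mathbb E[h(S(t))]$. Define
$$\Phi(S)\triangleq w(S)+\int_0^1\frac{\mathrm e^{t-1}}{t}H_S(t)\,dt.$$
The integral converges because $0\le H_S(t)\le t|S|$. For $a\notin S$, we have

$$\Phi(a\mid S)=w_a+\int_0^1\mathrm e^{t-1}\,\mathbb E[h(a\mid S(t))]\,dt\ \in[0,1].\tag{2}$$

Hence $\Phi$ is monotone and submodular, and $0\le\Phi(S)\le|S|$. The *score* of a state is
$$U(s)\triangleq\hat\Phi(x_s)-P(y_s),\qquad P(y)\triangleq k^3\max\{y-1,0\}^2.$$
Its first term has the explicit form

$$\hat\Phi(x_s)=(1-\theta)\Phi(X\cup Y)+(2\theta-1)\Phi(X)+(1-\theta)\Phi(X\cap Y)\le k.\tag{3}$$

### 4.2 ALGORITHM DESCRIPTION

A state $(X',Y',\theta')$ is a *neighbor* of $(X,Y,\theta)$ if $|X'\setminus X|\le2$. Let $\delta\triangleq1/(5120k^7)$. The first time a value $\Phi(S)$ is needed, the algorithm estimates it to additive error $\delta$ and stores the estimate. Let $\tilde U$ be the score computed from these estimates through Eq. (3).

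**Algorithm 1** Local search over two-base mixtures.

```
Input: f with f(∅) = 0 and f({a}) ≤ 1 for all a; cost function c.
1: find a base X₀ with c(X₀) = 0, and set s ← (X₀, X₀, 1).
2: while fewer than k/δ moves have been made and
         some neighbor s' of s has Ũ(s') > Ũ(s) + 3δ do
3:     s ← s'.
4: Z ← the cheaper of the two bases of s.
5: if c(Z) > 1 then Z ← a cheapest base one swap away from Z.
6: return Z if c(Z) ≤ 1, and X₀ otherwise.
```

The output is always feasible. Each iteration examines $\mathcal O(n^6)$ pairs $(X',Y')$. For a fixed pair, $\tilde U$ is a piecewise quadratic function of $\theta'$ with at most two pieces, so it can be maximized exactly.

By Eq. (2), $\Phi(S)$ is a sum of $|S|$ expectations of $[0,1]$-valued random variables that we can sample. By Hoeffding's inequality and a union bound, polynomially many samples make all estimates accurate with high probability. Thus Algorithm 1 runs in polynomial time. We condition on accurate estimates from now on, so that $|\tilde U-U|\le\delta$.

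**Lemma 6.** *The final state $s$ satisfies $y_s\le1+1/k$, and $U(s')\le U(s)+5\delta$ for every neighbor $s'$.*

*Proof.* The initial score is nonnegative, each move raises $U$ by more than $\delta$, and $U\le k$ by Eq. (3). Hence the move limit is never reached, and the stopping condition gives the second claim. Since $U(s)\ge0$, we have $P(y_s)\le k$, which gives the first. □

Let $s=(X,Y,\theta)$ be the final state. Write $x=x_s$, $y=y_s$, $I=X\cap Y$, and $J=X\cup Y$. If $X\ne Y$, write $X=I+u$ and $Y=I+v$. Otherwise, omit all references to $u$ and $v$ below. Define $\ell\in\mathbb R^V$ by
$$\ell_a\triangleq\Phi(a\mid I-a)\ \ (a\in I),\qquad \ell_u\triangleq\Phi(u\mid I),\qquad \ell_v\triangleq\Phi(v\mid X),\qquad \ell_b\triangleq\Phi(b\mid J)\ \ (b\notin J).$$
The next two lemmas bound $\langle\ell,\mathbf 1_{S^*}-x\rangle$ from above and from below.

**Lemma 7.** $\langle\ell,\mathbf 1_{S^*}-x\rangle\le1/4$.

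*Proof.* Put $(Z_1,p_1)=(X,\theta)$ and $(Z_2,p_2)=(Y,1-\theta)$. Let $\pi_i:Z_i\setminus S^*\to S^*\setminus Z_i$ be the bijection that Fact 2(d) gives for $-c$. For $a\in Z_i\setminus S^*$, define
$$Z_{i,a}\triangleq Z_i-a+\pi_i(a),\qquad D_{i,a}\triangleq p_i\bigl(c(Z_{i,a})-c(Z_i)\bigr).$$
There are at most $2k$ pairs $(i,a)$, and Fact 2(d) gives

$$\sum_{i,a}D_{i,a}\le c(S^*)-y\le1-y.\tag{4}$$

Costs are nonnegative, so $D_{i,a}\ge-p_ic(Z_i)\ge-y$. The negative terms in Eq. (4) therefore sum to at least $-ky$, and each term is at most $1+(k-1)y$. Since $y\le2$, we obtain $|D_{i,a}|\le2k$.

Fix $(i,a)$, and let $b=\pi_i(a)$. Then $a\in J$ and $b\notin I$. Order $V$ as follows:

1. the elements of $I$, with $a$ last if $a\in I$;
2. $u$, and then $v$;
3. the elements outside $J$, with $b$ first if $b\notin J$.

The vector $x$ is nonincreasing along this ordering. Its greedy vector $d$ thus satisfies $\langle d,x\rangle=\hat\Phi(x)$. By construction, $d_a=\ell_a$ and $d_b=\ell_b$.

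Let $\eta\triangleq1/(64k^6)$. In the mixture described by $s$, move probability $\eta p_i$ from $Z_i$ to $Z_{i,a}$. All bases in the new mixture agree with $X$ outside $\{u,v,a,b\}$. Lemma 5 gives a state $s'$ whose bases also agree with $X$ there, so $s'$ is a neighbor of $s$. It satisfies
$$\hat\Phi(x_{s'})\ge\langle d,x_{s'}\rangle\ge\hat\Phi(x)+\eta p_i(\ell_b-\ell_a),\qquad y_{s'}\le y+\eta D_{i,a}.$$

The function $P$ is nondecreasing, and its derivative is $2k^3$-Lipschitz. With $\lambda\triangleq P'(y)\ge0$, it follows that
$$P(y_{s'})\le P(y)+\lambda\eta D_{i,a}+4k^5\eta^2.$$
Substituting these bounds into Lemma 6 and dividing by $\eta$ gives
$$p_i(\ell_{\pi_i(a)}-\ell_a)\le\lambda D_{i,a}+4k^5\eta+5\delta/\eta.$$
We sum over all pairs $(i,a)$ and use Eq. (4):
$$\langle\ell,\mathbf 1_{S^*}-x\rangle\le\lambda(1-y)+8k^6\eta+10k\delta/\eta.$$
The first term is nonpositive because $\lambda=0$ unless $y>1$. Each of the other two equals $1/8$. □

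**Lemma 8.** $\langle\ell,\mathbf 1_{S^*}-x\rangle\ge w(S^*)+(1-1/\mathrm e)\,h(S^*)-f(I)-1-2/\mathrm e$.

*Proof.* Let $\psi(S)\triangleq\int_0^1\mathrm e^{t-1}H_S(t)\,dt$. Submodularity gives $\ell_a\ge\Phi(a\mid J-a)$ for every $a\in V$. For every set $R$, monotonicity and submodularity give
$$\sum_{a\in S^*}h(a\mid R-a)\ge h(S^*\cup R)-h(R)\ge h(S^*)-h(R).$$
Taking $R=J(t)$ and using Eq. (2), we obtain

$$\ell(S^*)\ge w(S^*)+(1-1/\mathrm e)\,h(S^*)-\psi(J).\tag{5}$$

Next, $H_I'(t)=\sum_{a\in I}\mathbb E[h(a\mid(I-a)(t))]$. Eq. (2) and integration by parts yield
$$\ell(I)=w(I)+\int_0^1\mathrm e^{t-1}H_I'(t)\,dt=f(I)-\psi(I).$$
Since $\theta\ell_u+(1-\theta)\ell_v\le1$, this implies

$$\langle\ell,x\rangle\le f(I)-\psi(I)+1.\tag{6}$$

Finally, $|J\setminus I|\le2$ implies $H_J(t)-H_I(t)\le2t$. Hence
$$\psi(J)-\psi(I)\le2\int_0^1t\,\mathrm e^{t-1}dt=2/\mathrm e.$$
Subtracting Eq. (6) from Eq. (5) proves the lemma. □

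**Theorem 9.** *Suppose that $f(\emptyset)=0$, that $f(\{a\})\le\mu$ for all $a$, and that $f$ has curvature at most $\kappa$. In polynomial time, we can find a feasible base $S$ that, with high probability, satisfies*
$$f(S)\ge(1-\kappa/\mathrm e)f(S^*)-3\mu.$$

*Proof.* If $\mu=0$, return a maximizer of $\omega$. Otherwise, scale $f$ so that $\mu=1$ and run Algorithm 1.

The curvature bound gives $w(S^*)\ge(1-\kappa)\sum_{a\in S^*}f(\{a\})\ge(1-\kappa)f(S^*)$, so $h(S^*)\le\kappa f(S^*)$. Since $1+2/\mathrm e+1/4<2$, Lemmas 7 and 8 imply
$$f(I)\ge f(S^*)-h(S^*)/\mathrm e-2\ge(1-\kappa/\mathrm e)f(S^*)-2.$$

The base $Z$ chosen in line 4 contains $I$ and has $c(Z)\le y\le1+1/k$. If $c(Z)\le1$, we are done. Otherwise, apply Fact 2(d) to $Z$ and $X_0$. It gives at most $k$ swaps whose cost changes sum to at most $-c(Z)$. Line 5 therefore finds a base of cost at most
$$(1-1/k)\,c(Z)\le1-1/k^2.$$
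This base is feasible, and the swap lowers $f$ by at most $1$. □

### 4.3 POLYNOMIAL-TIME $[1-1/\mathrm e,\,1]$-APPROXIMATION

Fix an integer $m\ge1$. For a set $E$ of size $m<k$, the *residual instance* has ground set
$$V_E\triangleq\{a\notin E:f(a\mid E)\le f(E)/m\}.$$
Its objective is $S\mapsto f(E\cup S)-f(E)$, its valuated matroid is $S\mapsto\omega(E\cup S)$ on sets of size $k-m$, and its threshold is $\tau$. We discard $E$ if there is no feasible base, which can be tested by Fact 2(c).

**Lemma 10.** *Suppose that, on every residual instance, an algorithm returns a feasible base of value at least $\sigma$ times the optimum minus $C\mu$, where $\mu=f(E)/m$. Then $\mathcal O(n^m)$ calls yield a feasible base $S$ of the original instance with $f(S)\ge\min\{\sigma,1-C/m\}\,f(S^*)$.*

*Proof.* If $k\le m$, use exhaustive search. Otherwise, solve every residual instance, add $E$ to its solution, and return the best result.

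Order $S^*$ greedily by marginal value, and let $E$ consist of its first $m$ elements. For $a\in S^*\setminus E$, the marginal $f(a\mid E)$ is at most each of the first $m$ greedy gains. It is therefore at most $f(E)/m$. Hence $S^*\setminus E$ is feasible in the residual instance for $E$. The corresponding candidate has value at least
$$(1-C/m)f(E)+\sigma\bigl(f(S^*)-f(E)\bigr)\ge\min\{\sigma,1-C/m\}\,f(S^*).\qquad\square$$

**Theorem 11.** *Let $\kappa\in(0,1]$, and let $f$ have curvature at most $\kappa$. There is an $n^{\mathcal O(1/\kappa)}$-time algorithm for Problem 3 whose output $S$ is always feasible and, with high probability, satisfies $f(S)\ge(1-\kappa/\mathrm e)f(S^*)$. In particular, SMSC with a GS cover and any monotone submodular objective has a randomized polynomial-time $[1-1/\mathrm e,1]$-approximation.*

*Proof.* Residual objectives also have curvature at most $\kappa$, since for $a\in V_E$,
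$$f(a\mid(E\cup V_E)-a)\ge f(a\mid V-a)\ge(1-\kappa)f(a\mid\emptyset)\ge(1-\kappa)f(a\mid E).$$
Apply Lemma 10 to Theorem 9 with $\sigma=1-\kappa/\mathrm e$, $C=3$, and $m=\lceil3\mathrm e/\kappa\rceil$. Then $1-C/m\ge\sigma$. For $\kappa=1$, this gives $m=9$. □

These factors are optimal for every $\beta$. The GS cover $g(S)=|S|$ makes every size-$k$ set feasible, so the lower bounds of Nemhauser and Wolsey [1978] and Sviridenko et al. [2017] apply.

## 5 GROSS-SUBSTITUTES OBJECTIVES

Ohsaka and Matsuoka [2021, Observation 3] showed that the maximizers of $f+\lambda g$ can be useless for SMSC for every $\lambda\ge0$. Their example has modular $f$ and $g$, and $k=1$. We show that when both functions are GS, the Lagrangian bound exceeds the optimum by at most the value of one element, whatever $k$ is. A GS function can have curvature $1$, so the guarantees below do not follow from Theorem 11.

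### 5.1 OPTIMALITY UP TO ONE SWAP

**Theorem 12.** *In Problem 3, suppose that the restriction of $f$ to size-$k$ sets is a valuated matroid. A deterministic polynomial-time algorithm finds a feasible base $B$ and a size-$k$ set $A$ such that $|A\setminus B|\le1$ and $f(A)\ge f(S^*)$.*

*Proof.* Define
$$L(\lambda)\triangleq\max_Z\bigl\{f(Z)+\lambda(\omega(Z)-\tau)\bigr\},$$
where $Z$ ranges over the bases of $\omega$. For $\lambda\ge0$, we have $L(\lambda)\ge f(S^*)$, and a maximizer can be computed by Fact 2(e). If we encounter a feasible maximizer for $\lambda=0$, we return it as both $A$ and $B$.

*Finding the multiplier.* The function $L$ is convex and piecewise linear, and its breakpoints are rationals of polynomial bit length. Beyond the last breakpoint, every maximizer also maximizes $\omega$ and is thus feasible. We bisect on $\lambda\ge0$, keeping an infeasible maximizer $Y$ at the left endpoint and a feasible maximizer $X$ at the right endpoint. After polynomially many steps, the closed interval contains exactly one breakpoint. Both $X$ and $Y$ are maximizers there, so this breakpoint is
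$$\lambda=\frac{f(Y)-f(X)}{\omega(X)-\omega(Y)}.$$
We may assume that $\lambda>0$.

Let $z$ be the vector that Fact 2(e) gives for $f$ and $\lambda\omega$. Let $\mathcal B_1$ and $\mathcal B_2$ be the families of size-$k$ maximizers of $f-z$ and $\lambda\omega+z$. Each is the base family of a matroid, and each contains $X$ and $Y$. For $A\in\mathcal B_1$ and $B\in\mathcal B_2$, comparison with $X$ gives

$$f(A)+\lambda(\omega(B)-\tau)=L(\lambda)+z(A)-z(B).\tag{7}$$

*Walking from $X$ to $Y$.* We move a pair $(A,B)\in\mathcal B_1\times\mathcal B_2$ from $(X,X)$ to $(Y,Y)$. Each step applies one swap to one of the two sets and preserves

$$|A\setminus B|\le1\quad\text{and}\quad z(A)\ge z(B).\tag{8}$$

The walk proceeds in phases. A phase starts with $A=B=C\ne Y$. Choose $r\in C\triangle Y$ with the largest $z_r$, and make the following step.

- If $r\in Y$, replace $A$ by $C+r-v\in\mathcal B_1$ for some $v\in C\setminus Y$.
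- If $r\notin Y$, replace $B$ by $C-r+v\in\mathcal B_2$ for some $v\in Y\setminus C$.

Now $A\setminus B=\{r\}$. While $A\ne B$, let $v$ be the element of $B\setminus A$ and continue as follows.

- If $v\in Y$, replace $A$ by $A+v-v'\in\mathcal B_1$ for some $v'\in A\setminus Y$.
- If $v\notin Y$, replace $B$ by $B-v+v'\in\mathcal B_2$ for some $v'\in Y\setminus B$.

All these swaps exist by matroid base exchange with $Y$, and they can be found with value queries. If $v'=r$, then $A=B$ and the phase ends. Otherwise, $A\setminus B=\{r\}$ and $B\setminus A=\{v'\}$.

Throughout the phase, both sets contain $C\cap Y$ and are contained in $C\cup Y$. The element $v$ of $B\setminus A$ therefore lies in $C\triangle Y$, and $z(A)-z(B)=z_r-z_v\ge0$. This proves Eq. (8). Every step increases $|A\cap Y|+|B\cap Y|$, so the walk reaches $(Y,Y)$ within $2k$ steps.

*Crossing the threshold.* Since $X$ is feasible and $Y$ is not, some step changes $(A,B)$ to $(A,B')$ with $B$ feasible and $B'$ infeasible. Eqs. (7) and (8) for $(A,B')$ give
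$$f(A)\ge L(\lambda)+\lambda(\tau-\omega(B'))\ge L(\lambda)\ge f(S^*).$$
Eq. (8) for $(A,B)$ gives $|A\setminus B|\le1$. □

### 5.2 APPROXIMATION SCHEME

**Corollary 13.** *If $f$ and $g$ are both GS, then SMSC has a deterministic $[1-\epsilon,1]$-approximation running in time $n^{1/\epsilon+\mathcal O(1)}$ for every $\epsilon\in(0,1)$.*

*Proof.* By Fact 2(a), Theorem 12 applies to every residual instance. Deleting the element of $A\setminus B$, if there is one, loses at most $\mu$. So by monotonicity, $B$ is within $\mu$ of the residual optimum. Apply Lemma 10 with $\sigma=C=1$ and $m=\lceil1/\epsilon\rceil$. □

The dependence on $\epsilon$ cannot be made polynomial. We adapt the paving-matroid construction of Doron-Arad, Kulik, and Shachnai [2024].

**Observation 14.** *A $[1-1/n^2,1]$-approximation for SMSC requires exponentially many queries, even if $f$ is modular and $g$ is GS.*

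*Proof.* Let $V=\{1,\dots,n\}$ with $n=2k$ large, and put $\Sigma(S)=\sum_{i\in S}i$. Choose $t$ so that the family $\mathcal F$ of size-$k$ sets with $\Sigma(S)=t$ has at least $\binom nk/n^2$ members. Pick $R\in\mathcal F$ uniformly at random.

No two members of $\mathcal F$ differ by one swap. Hence there is a sparse paving matroid whose rank function equals $k-1$ on $\mathcal F\setminus\{R\}$ and $\min\{|S|,k\}$ elsewhere. Define
$$f(S)=(n+1)|S|-\Sigma(S),\qquad g(S)=\Sigma(S)+\operatorname{rank}(S),\qquad\beta=(t+k)/\mathrm{OPT}_g.$$
The value $\beta$ does not depend on $R$. A size-$k$ set is feasible exactly when it equals $R$ or has $\Sigma(S)>t$. Every feasible set other than $R$ thus has value at most $f(R)-1$, and $f(R)\le n^2/2$. The algorithm must therefore find $R$, and each unsuccessful query rules out at most one member of $\mathcal F$. □

## 6 CONCLUSION

A gross-substitutes cover can be enforced exactly while keeping the best approximation factor available under the size constraint alone. Our results are theoretical. The running time of Algorithm 1 is a polynomial of high degree, and finding a practical version is open.

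Sums of GS functions raise different difficulties. With $\beta=1$, a cover that is the sum of two partition-matroid rank functions already encodes submodular maximization over bipartite perfect matchings, studied by Chekuri et al. [2026]. With three such functions, finding any feasible set encodes three-dimensional matching. It also remains open whether the exponent of $n$ in Corollary 13 can be made independent of $\epsilon$.
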